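# LOWER BOUND THEORY FOR THE NUMBER OF LOCAL MINIMIZERS OF ℓ₂-ℓₚ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu, and Ye proved that the nonzero entries of local minimizers of the ℓ₂-ℓₚ problem, $0<p<1$, are at least an explicit number $L$ in absolute value. We show that a global minimizer can have many entries near this bound only if the problem has exponentially many local minimizers. For any nonzero matrix and any data, if there are $N$ local minimizers, then the $j$th smallest nonzero entry of a global minimizer is at least $\frac L7\sqrt{j/\log_2N}$ in absolute value. The larger of this bound and $L$ is optimal, up to a factor depending only on $p$, for every $j$ and every $N=2^r$, $r\ge1$. We deduce that a problem with only two local minimizers, whose solution has $k\geq1$ nonzero entries, must have an active Gram matrix with condition number at least $c_pk^{1-p/2}$. This order is also attained. Both sharpness results come from one family of instances with normalized columns, in which no nonzero stationary point has a zero entry.

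**Key words.** ℓₚ regularization, sparse solution, lower bound, number of local minimizers, condition number, discrete maximum principle

**AMS subject classifications.** 90C26, 90C46

## 1. Introduction

Given a nonzero matrix $A\in R^{m\times n}$ with columns $a_i$, a vector $b\in R^m$, and parameters $\lambda>0$ and $p\in(0,1)$, the ℓ₂-ℓₚ problem is

$$\min_{x\in R^n}\ f(x):=\|Ax-b\|^2+\lambda\|x\|_p^p. \tag{1.1}$$

Chen, Xu, and Ye [3, Theorem 2.1] proved that, at any local minimizer $x$, the columns indexed by the support are linearly independent and

$$x_i\neq0\quad\Rightarrow\quad |x_i|\ge L:=\left(\frac{\lambda p(1-p)}{2\alpha^2}\right)^{\frac1{2-p}},\qquad \alpha:=\max_i\|a_i\|. \tag{1.2}$$

Bounds of this type go back to Nikolova [9], and Lu [8] extended them to general smooth losses. At a global minimizer, coordinatewise optimality and the scalar thresholding formula raise the bound to $(2/p)^{1/(2-p)}L$; see, e.g., [13, Proposition 2.3].

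The last bound cannot be raised in general, since for $A=I$ and a suitable $b$ all $n$ entries attain it. That example, however, has $2^n$ local minimizers. Is this an accident of separability, or is it the price of having many small entries? And how few local minimizers can a problem have when its solution has a large support?

Earlier work on the set of local minimizers addresses other questions. Corollary 2.1 of [3] states that the set is finite. The local minimizers of the equality constrained ℓₚ problem and of the ℓ₂-ℓ₀ problem are described in [5] and [10]. Specially constructed instances show that (1.1) is strongly NP-hard [2] and that separable penalties can have statistically poor local minimizers [12]. To our knowledge, no lower bound on the number of local minimizers of an arbitrary instance of (1.1), in terms of its solution, has been given.

Our first contribution is such a bound. Let $N$ be the number of local minimizers, and let $x^*$ be a global minimizer with $k\ge1$ nonzero entries, of absolute values $|x^*|_{(1)}\le\dots\le|x^*|_{(k)}$. With no further assumption on $A$ or $b$, we prove

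$$|x^*|_{(j)}\ \ge\ \frac L7\sqrt{\frac{j}{\log_2N}},\qquad j=1,\dots,k. \tag{1.3}$$

The local minimizers responsible for (1.3) are nearly optimal. If $|x^*|_{(j)}\le RL$ and $0<\epsilon\le1$, then at least $2^{\lfloor\epsilon j/(20R^2)\rfloor}$ of them satisfy $f\le(1+\epsilon)f(x^*)$. They therefore remain when one restricts attention, as in [3], to the level set of an initial point with relative error $\epsilon$.

Next, let $\kappa$ be the condition number of $B^TB$, where $B$ consists of the columns indexed by the support of $x^*$, and let $\rho=|x^*|_{(k)}/|x^*|_{(1)}$. We derive

$$\log_2N\ \ge\ \frac{c_p\,k}{\kappa^{2/(2-p)}+\kappa\log_2(2\rho)}, \tag{1.4}$$

and, for any $\rho$,

$$N=2\quad\Rightarrow\quad\kappa\ge c_p\,k^{1-p/2}. \tag{1.5}$$

For Lipschitz nonconvex penalties, good conditioning is among the hypotheses that give a unique stationary point [7]. For (1.1) it has the opposite effect: when $k$ is large, the origin and $x^*$ can be the only local minimizers only if $B$ is ill-conditioned.

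Our second contribution is to show that these bounds are sharp. For every $p$ we construct arbitrarily large instances with normalized columns and exactly two local minimizers, in which all entries of $x^*$ are $O(L\sqrt k)$ and $\kappa=O(k^{1-p/2})$. These instances and their direct sums match (1.3), (1.5), and the case $\rho=1$ of (1.4), up to factors depending only on $p$. For bounded $\kappa$, a second example matches the dependence of (1.4) on $\rho$ up to a factor $\log\log\rho$.

Section 2 proves (1.3), and section 3 derives (1.4) and (1.5). The main construction is in section 4.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the size of $\operatorname{supp}(x)$, $e_i$ for a unit coordinate vector, $\mathbf 1$ for the all-ones vector, and $f^*$ for the optimal value. Vector inequalities are componentwise. A point $x$ is *stationary* if $\partial f/\partial x_i=0$ for all $i\in\operatorname{supp}(x)$. The positive constants $c_p,C_p$ depend only on $p$ and may change between occurrences. Our bounds are trivial if $N=\infty$, so the proofs take $N$ finite.

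## 2. Lower bounds for ordered nonzero entries

Our plan is to delete a few entries of $x^*$ and descend to a local minimizer. The descent may remove more entries, so different deletions may lead to the same point. We control this by showing that each further removal releases a fixed amount of objective value, namely

$$\gamma:=\tfrac12(1-p)(2-p)\lambda L^p.$$

By (1.2),

$$\alpha^2L^2=\tfrac12p(1-p)\lambda L^p\le\gamma\le\lambda L^p. \tag{2.1}$$

**LEMMA 2.1.**

(1) *If $z$ minimizes $f$ locally among the vectors supported in $\operatorname{supp}(z)$, then $z$ is a local minimizer of* (1.1).

(2) *Two nonnegative local minimizers with the same support are equal.*

*Proof.* (1) Split a small perturbation as $d'+d''$, with $d'$ supported in $\operatorname{supp}(z)$ and $d''$ outside it. The quadratic term is locally Lipschitz, so for some constant $C$,
$$f(z+d'+d'')-f(z+d')\ge\lambda\|d''\|_p^p-C\|d''\|_1\ge0.$$

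(2) Let $x$ and $x+d$ be two such points with $d\neq0$, and put $\phi(t)=f(x+td)$. The function
$$\phi''(t)=2\|Ad\|^2-\lambda p(1-p)\sum_{i\in\operatorname{supp}(x)}d_i^2(x_i+td_i)^{p-2}$$
is strictly concave on $[0,1]$ and nonnegative at both ends. It is thus positive on $(0,1)$, which contradicts $\phi'(0)=\phi'(1)=0$. □

Part (1) is standard. It shows that $0$ is always a local minimizer, so $N\ge2$ when $x^*\ne0$. Uniqueness on a support is asserted in [3], and the argument for part (2) parallels the one for cubic polynomials in [1].

**LEMMA 2.2 (the descent bound).** *Suppose that all nonzero entries of $y$ have absolute value at least $L$. Then there is a local minimizer $z$ with $\operatorname{supp}(z)\subseteq\operatorname{supp}(y)$ and*

$$f(z)+\gamma\,(\|y\|_0-\|z\|_0)\le f(y). \tag{2.2}$$

*Proof.* Let $\Omega$ be the set of vectors supported in $\operatorname{supp}(y)$ whose nonzero entries have absolute value at least $L$. This set is closed, and $f-\gamma\|\cdot\|_0$ is continuous and coercive on it. Among the minimizers of this function on $\Omega$, choose $z$ with the smallest support. Since $y\in\Omega$, (2.2) holds.

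Suppose that $|z_i|=L$ for some $i$. Then $z+tz_ie_i\in\Omega$ for $t\ge0$, and differentiation at $t=0$ gives
$$2z_ia_i^T(Az-b)+\lambda pL^p\ge0.$$
With (2.1), this yields
$$\begin{aligned}f(z-z_ie_i)-f(z)&=-2z_ia_i^T(Az-b)+\|a_i\|^2L^2-\lambda L^p\\&\le\lambda L^p\left(p+\tfrac12p(1-p)-1\right)=-\gamma.\end{aligned}$$
So $z-z_ie_i$ is another minimizer and has a smaller support, a contradiction. Hence all nonzero entries of $z$ exceed $L$ in absolute value, and Lemma 2.1(1) applies. □

**THEOREM 2.1 (the counting bound).** *Let $x^*$ be a global minimizer of* (1.1) *with $|x^*|_{(j)}\le RL$. For every integer $t$ with $1\le t\le j/(5R^2)$, the level set $\{f\le f^*+4tR^2\gamma\}$ contains at least*
$$\frac12\left(\frac{j}{5tR^2}\right)^t$$
*local minimizers whose supports are distinct proper subsets of $\operatorname{supp}(x^*)$.*

*Proof.* By (1.2), $R\ge1$, so $j\ge5t$. Let $I$ index the $j$ smallest nonzero entries, and let $T$ be a uniformly random $t$-element subset of $I$. In the spirit of Maurey's sampling argument [11], we delete $T$ and rescale so as to preserve the mean. Put $y_i=(1+\xi_i)x_i^*$, where
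$$\xi_i=-1\ \text{ on }T,\qquad\xi_i=\frac t{j-t}\ \text{ on }I\setminus T,\qquad\xi_i=0\ \text{ outside }I.$$
For distinct $i,l\in I$, direct calculation and $\sum_i\xi_i=0$ give
$$E\xi_i=0,\qquad E\xi_i^2=\frac t{j-t},\qquad E\xi_i\xi_l=-\frac{t}{(j-t)(j-1)}.$$
Thus $Ey=x^*$, and $E\|y\|_p^p\le\|x^*\|_p^p$ by concavity. Consequently,
$$\begin{aligned}Ef(y)-f^*&\le E\|A(y-x^*)\|^2\\&=\frac t{(j-t)(j-1)}\Big(j\sum_{i\in I}\|x_i^*a_i\|^2-\Big\|\sum_{i\in I}x_i^*a_i\Big\|^2\Big)\\&\le\tfrac{25}{16}\,tR^2\alpha^2L^2\le2tR^2\gamma.\end{aligned}$$
Since $f(y)\ge f^*$, Markov's inequality shows that at least half of the sets $T$ satisfy $f(y)\le f^*+4tR^2\gamma$.

For each such $T$, Lemma 2.2 gives a local minimizer $z$ in the stated level set. As $f(z)\ge f^*$, we have $\|y\|_0-\|z\|_0\le4tR^2$. Hence $Z=\operatorname{supp}(x^*)\setminus\operatorname{supp}(z)$ contains $T$ and has at most $s=\lfloor5tR^2\rfloor\le j$ elements. One set $Z$ can arise from at most $\binom st$ sets $T$. The number of different sets $Z$ is therefore at least
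$$\tfrac12\binom jt\Big/\binom st\ge\tfrac12(j/s)^t.\qquad\square$$

**THEOREM 2.2 (the ordered lower bound).** *Every nonzero global minimizer $x^*$ satisfies* (1.3). *Moreover, if $|x^*|_{(j)}\le RL$ and $0<\epsilon\le1$, then $\{f\le(1+\epsilon)f^*\}$ contains at least $2^{\lfloor\epsilon j/(20R^2)\rfloor}$ local minimizers.*

*Proof.* Let $t=\lfloor\epsilon j/(20R^2)\rfloor$. The second claim is trivial if $t=0$. Otherwise, $f^*\ge j\lambda L^p\ge j\gamma$ gives $4tR^2\gamma\le\epsilon f^*$, and Theorem 2.1 provides at least $\frac124^t\ge2^t$ local minimizers.

Now take $\epsilon=1$ and $R=|x^*|_{(j)}/L$. Since $N\ge\max(2,2^t)$,
$$\frac j{20R^2}<t+1\le2\log_2N.$$
This implies (1.3), because $\sqrt{40}<7$. □

*Remark 2.1.* Lemma 2.2 also bears on the identification of zeros in numerical solutions. Let $y$ be a numerical solution whose entries of absolute value below $L$ have been set to zero. Then removing at most $(f(y)-f^*)/\gamma$ indices from $\operatorname{supp}(y)$ gives the support of a local minimizer. In particular, $\operatorname{supp}(y)$ is itself such a support if $f(y)<f^*+\gamma$.

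## 3. Condition number bounds derived from the ordered lower bound

Theorem 2.2 accounts for the entries that are not far above $L$. To count the large entries as well, we use the conditioning of the active columns.

The following function appears here and in section 4:
$$V_0(t)=\frac{|t|^p-(2-p)t+(1-p)t^2}{p}.$$
For $t>0$ we have $pV_0(t)=t\,[\,t^{p-1}-1-(p-1)(t-1)\,]$. Taylor's formula for $t^{p-1}$ at $1$, together with the obvious case $t\le0$, gives

$$V_0\ge0\ \text{ on }R,\qquad V_0(t)\ge\frac{(1-p)(2-p)}{2p}\,t(1-t)^2\ \text{ on }[0,1]. \tag{3.1}$$

**THEOREM 3.1.** *Let $x^*$ be a global minimizer with $k\ge1$ nonzero entries, and define $\kappa$ and $\rho$ as in section* 1. *Then*

(1) $k\le C_p\,\kappa^{2/(2-p)}\,N\log_2N$;

(2) $k\le C_p\big(\kappa^{2/(2-p)}+\kappa\log_2(2\rho)\big)\log_2N$.

*In particular,* (1.4) *and* (1.5) *hold.*

*Proof.* By Lemma 2.1(1), deleting the columns outside $\operatorname{supp}(x^*)$ does not increase $N$. So we may assume $A=B$. After rescaling $x$ and $f$, we may also assume that $\lambda=1$ and that the eigenvalues of $A^TA$ lie in $[1,\kappa]$. Then $L\ge c_p\kappa^{-1/(2-p)}$, and (1.3) gives

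$$\#\{i:|x_i^*|\le K\}\le C_pK^2\kappa^{2/(2-p)}\log_2N\qquad\text{for all }K>0. \tag{3.2}$$

Put $C_0=16/(1-p)$. We claim that for every index set $T$ there is a local minimizer $z$ with $z_T=0$ and

$$\|z-x^*\|^2\le4\kappa\|x_T^*\|^2+C_0k. \tag{3.3}$$

Let $z$ minimize $f$ subject to $z_T=0$. It is a local minimizer by Lemma 2.1(1). Since $x^*$ is stationary, every $d$ satisfies
$$f(x^*+d)-f^*=\|Ad\|^2+\sum_i|x_i^*|^p\,\psi(u_i),\qquad u_i=\frac{d_i}{x_i^*},\quad\psi(u)=|1+u|^p-1-pu.$$
Because $\psi(-1)<0$, setting the entries in $T$ to zero shows that $f(z)-f^*\le\kappa\|x_T^*\|^2$.

For a bound in the other direction, average $\|Ad\|^2\ge\|d\|^2$ with the second order necessary condition at $x^*$:
$$\|Ad\|^2\ge\tfrac12\|d\|^2+\tfrac14p(1-p)\sum_i|x_i^*|^pu_i^2.$$
The inequality $V_0(1+u)\ge0$ reads $\psi(u)\ge-(1-p)u^2$. Hence $|x_i^*|^p\psi(u_i)\ge-d_i^2/4$ when $|x_i^*|\ge4$. When $|x_i^*|<4$, we use
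$$\psi(u)+\tfrac14p(1-p)u^2\ge-1-pu+\tfrac14p(1-p)u^2\ge-\frac1{1-p}.$$
Together these give $f(x^*+d)-f^*\ge\frac14\|d\|^2-4k/(1-p)$, which proves (3.3).

(1) Let $K^2=4C_0N$. If at least $k/2$ entries have absolute value at most $K$, we are done by (3.2). Otherwise, apply (3.3) with $T=\{i\}$ to each $i$ with $|x_i^*|>K$. Some local minimizer $z$ is obtained from $j\ge k/(2N)$ of these indices. Let $s$ be the least value of $|x_i^*|$ among them. Then $js^2\ge2C_0k$, and
$$js^2\le\|z-x^*\|^2\le4\kappa s^2+\tfrac12js^2.$$
Thus $j\le8\kappa$ and $k\le16\kappa N$.

(2) Let $K^2=32C_0$. Again we may assume that more than $k/2$ entries exceed $K$ in absolute value. They fall into the classes
$$I_r=\{i:2^rK<|x_i^*|\le2^{r+1}K\},\qquad r=0,1,\dots,$$
of which at most $\nu=2+\log_2\rho$ are nonempty. Some class has size
$$j\ge\frac k8\left(2^{-r}+\frac1\nu\right),$$
since otherwise the sizes would sum to less than $3k/8$. With $s=2^rK$, this class satisfies $js^2\ge4C_0k$.

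Let $t=\lfloor j/(64\kappa)\rfloor$. For any $t$-element set $T\subseteq I_r$, (3.3) gives
$$\|z-x^*\|^2\le16\kappa ts^2+C_0k\le js^2/2.$$
So $z$ vanishes on at most half of $I_r$. Counting as in Theorem 2.1, we obtain $N\ge\binom jt/\binom{\lfloor j/2\rfloor}t\ge2^t$. Hence $j\le128\kappa\log_2N$, and $k\le8\nu j$ completes the proof. □

*Example 3.1.* The dependence on $\rho$ in (1.4) cannot be removed. Let $A^TA=Q$ be the $l\times l$ tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $-1$, and let $A^Tb=e_1$. Its condition number is at most $5$. A stationary point $x$ satisfies
$$2\sum_{i\in I}x_i(Qx-e_1)_i+\lambda p\sum_{i\in I}|x_i|^p=0\qquad\text{for every index set }I.$$
The left side would be positive if $I$ were the nonempty set of all negative entries. It would also be positive if $I$ were a maximal run of consecutive support indices not containing $1$. So $x\ge0$ and its support is an initial segment. By Lemma 2.1(2), $N\le l+1$.

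As $\lambda\downarrow0$, the global minimizers tend to $Q^{-1}e_1$, whose entries are positive with consecutive ratios in $[2,3]$. For small $\lambda$, the support is thus full and $2^{l-2}\le\rho\le3^l$. A direct sum of $r$ copies has $k=rl$, $\kappa\le5$, and
$$\log_2N\le r\log_2(l+1)=O\!\left(\frac{k\log\log\rho}{\log\rho}\right)\qquad(l\to\infty).$$

## 4. Instances attaining the lower bounds

**THEOREM 4.1.** *For every $p\in(0,1)$ and $\nu\ge1$, there is an instance of* (1.1) *whose matrix $A\in R^{n\times n}$ is nonsingular and has unit columns, with $\nu\le n\le C_p\nu$, such that*

(1) *the only local minimizers are $0$ and $\mathbf 1$, and $f(\mathbf 1)<f(0)$;*

(2) $1\le C_pL\sqrt n$;

(3) *the condition number of $A^TA$ is at most $C_pn^{1-p/2}$.*

**COROLLARY 4.1.** *For all integers $j,r\ge1$, there is an instance with unit columns and exactly $N=2^r$ local minimizers whose unique global minimizer has $k\ge j$ nonzero entries, all equal, and satisfies*
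$$|x^*|_{(j)}\le C_pL\max\left(1,\sqrt{\frac j{\log_2N}}\right),\qquad\log_2N\le\frac{C_p\,k}{\kappa^{2/(2-p)}}.$$

*Proof.* Take the direct sum of $r$ copies of the instance with $\nu=\max(1,j/r)$. Its local minimizers are the $r$-tuples of local minimizers of the copies. The numbers $L$ and $\kappa$ are those of one copy, and $k=rn$. □

The idea of the construction is as follows. The variables form groups arranged on a cycle, and each group has two competing states, $0$ and $1$. Most groups have a very slight preference for $0$. A short arc prefers $1$, strongly enough to make $\mathbf 1$ the global minimizer.

A single zero entry produces a deep valley in the sequence of group means. A weak nonlocal term pushes the two sides of the valley apart, and the preference for $0$ then drives them around the cycle. This preference must overcome the pinning of fronts by the lattice, a phenomenon known from bistable difference equations [6]. We show that a preference of order $\gamma$ per variable suffices, which is the order of the loss in Lemma 2.2.

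### 4.1. The construction

Put
$$\omega_0=\frac{2(1-p)}p,\qquad\beta=4\omega_0,\qquad H=\max_{y\ge1}\big\{(2+2/p)y^p-(y-1)^2\big\}.$$
We choose a small $\varepsilon>0$, then much smaller $\sigma,\delta>0$, all depending only on $p$, and finally any sufficiently large integer $W$. In particular,
$$\sigma\le\varepsilon\le\min(1-p,\ \omega_0/8).$$
In this section the constants $c,C,C_1$ depend on $p$ but not on $\varepsilon,\sigma,\delta,W$. Define
$$\tau=W^{-\frac2{2-p}},\quad h=H\tau^p,\quad\omega=\omega_0-2h,\quad w=\lfloor\delta W\rfloor,\quad\Lambda=\left\lfloor\frac{\sigma W}{4h}\right\rfloor,\quad n=w\Lambda.$$
Note that $W^2\tau^2=\tau^p$ and that $\Lambda/W\to\infty$ as $W\to\infty$.

We identify $R^\Lambda$ with the $\Lambda$-periodic sequences on the integers, and set
$$(Dy)_j=W^2(2y_j-y_{j-1}-y_{j+1}).$$
For $r>0$, let $\theta_r\in(0,1)$ solve $W^2(1-\theta_r)^2=r\theta_r$. Substitution shows that

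$$\big(r(D+rI)^{-1}y\big)_j=\frac{1-\theta_r}{1+\theta_r}\sum_{i=-\infty}^{\infty}\theta_r^{|i|}y_{j+i}. \tag{4.1}$$

So $J:=\beta(D+\beta I)^{-1}$ is symmetric, positive definite, and entrywise nonnegative, with row sums $1$.

Call $j$ *marked* if it is congruent modulo $\Lambda$ to one of $1,\dots,W$. Let $\chi_j=1$ for marked $j$ and $\chi_j=0$ otherwise. Define
$$q_j=\omega-\varepsilon+\sigma\chi_j,\qquad M=D+\operatorname{diag}(q_j)+\varepsilon J.$$
For large $W$ we have $1-p<\frac34\omega_0\le q_j\le\omega_0$.

Partition $\{1,\dots,n\}$ into groups $S_1,\dots,S_\Lambda$ of size $w$. For $x\in R^n$, let $u_j$ be the mean of $x$ over $S_j$. Define the symmetric matrix $Q$ by
$$x^TQx=\sum_{j=1}^\Lambda\Gamma_j\sum_{i\in S_j}(x_i-u_j)^2+w\,u^TMu,\qquad\Gamma_j=\frac{4W^2-M_{jj}/w}{1-1/w}.$$
For large $W$ we have $4W^2\le\Gamma_j\le6W^2$, and every diagonal entry of $Q$ equals $4W^2$. The eigenvalues of $Q$ are the $\Gamma_j$ and those of $M$, so

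$$\tfrac34\omega_0I\preceq Q\preceq6W^2I. \tag{4.2}$$

Our instance is
$$A=\frac{Q^{1/2}}{2W},\qquad A^Tb=\frac{Q\mathbf 1+\mathbf 1}{4W^2},\qquad\lambda=\frac1{2pW^2}.$$
The columns of $A$ have unit length. Up to an additive constant, $2W^2f$ equals

$$F(x)=\tfrac12(x-\mathbf 1)^TQ(x-\mathbf 1)-\mathbf 1^Tx+\tfrac1p\|x\|_p^p. \tag{4.3}$$

### 4.2. Estimates at stationary points

The matrix $M$ has positive off-diagonal entries. A maximum principle is nevertheless available through a factorization, as for the elliptic systems in [4].

**LEMMA 4.1.** *Let $\bar q=\omega-\varepsilon+\sigma$ and $\bar M=D+\bar qI+\varepsilon J$. Then $\bar M^{-1}$ is entrywise nonnegative, with row sums $1/(\omega+\sigma)$. If $\bar M\eta\ge0$, then $\eta\ge0$ and*

$$|\eta_{j+1}-\eta_j|\le\frac CW\min(\eta_j,\eta_{j+1}),\qquad0\le J\eta\le2\eta. \tag{4.4}$$

*Proof.* The polynomial $(r-\bar q)(r-\beta)+\varepsilon\beta$ is positive at $\bar q$ and $\beta$ and negative at $\beta/2$. Its roots therefore satisfy $\bar q<r_1<\beta/2<r_2<\beta$, and
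$$(D+\beta I)\bar M=(D+r_1I)(D+r_2I).$$
So $\bar M\eta=y$ is equivalent to
$$\eta=(D+r_1I)^{-1}y',\qquad y'=y+(\beta-r_2)(D+r_2I)^{-1}y.$$
By (4.1), $y\ge0$ implies $y'\ge0$ and $\eta\ge0$. The row sums follow from $\bar M\mathbf 1=(\omega+\sigma)\mathbf 1$.

For $y\geq 0$, formula (4.1) also gives $\eta_{j\pm1}\ge\theta_{r_1}\eta_j$. Since $1-\theta_{r_1}\le\sqrt\beta/W$, the first part of (4.4) follows. Finally, the resolvent identity gives
$$J\eta=\frac\beta{\beta-r_1}\big(\eta-(D+\beta I)^{-1}y'\big)\le2\eta.\qquad\square$$

Let $x$ be a stationary point with group means $u$. We write
$$\eta=\mathbf 1-u,\quad v=Ju,\quad s=M\eta,\quad d_j=u_{j+1}-u_j,\quad g(t)=\operatorname{sign}(t)|t|^{p-1}.$$
Note that $(D\eta)_j=W^2(d_j-d_{j-1})$. By (4.3), stationarity means that

$$\Gamma_j(x_i-u_j)+g(x_i)=1+s_j\qquad\text{whenever }i\in S_j,\ x_i\ne0. \tag{4.5}$$

Define $\bar u\in(0,1)$ by $g(\bar u)=2+2\omega_0$.

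**LEMMA 4.2.** *Every stationary point $x$ has the following properties.*

(1) $x\ge0$.

(2) *If $u_j>0$, then $1+s_j\ge g(\max(u_j,\tau))$.*

(3) *$0\le u\le\mathbf 1$, $s\ge0$, and* (4.4) *holds.*

(4) *If $x$ has a zero entry in $S_j$, then $u_j\le C_1\delta$.*

(5) *If $0<u_j\le\bar u$, then $d_j-d_{j-1}\ge W^{-2}$.*

*Proof.* (1) Rewrite (4.5) as
$$(\Gamma_j-2W^2-q_j)(x_i-u_j)+W^2(2x_i-u_{j-1}-u_{j+1})+q_jx_i+g(x_i)=1+q_j+\varepsilon-\varepsilon v_j.$$
The first coefficient is positive. At a nonzero entry of largest absolute value, each term on the left is zero or has the sign of $x_i$. Hence $(q_j-\varepsilon)\|x\|_\infty\le1+q_j+\varepsilon$, and so $\|x\|_\infty\le C$. For small $\varepsilon$, the right side is therefore positive for all $j$. If the least entry of $x$ were negative, the left side would be negative there.

(2) Let $t_j\ge u_j$ be the mean of the positive entries in $S_j$. Average (4.5) over these entries. Since $g$ is convex on $(0,\infty)$,

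$$1+s_j\ge4W^2(t_j-u_j)+g(t_j). \tag{4.6}$$

If $t_j\le\tau$, the right side is at least $g(\tau)$. Otherwise, the claim follows because $g'\ge-W^2$ on $[\tau,\infty)$.

(3) Let $\zeta=\max(0,\max_ju_j-1)$, so that $\eta\ge-\zeta\mathbf 1$. If $u_j>0$, part (2) gives
$$s_j\ge g(1+\zeta)-1\ge-(1-p)\zeta.$$
If $u_j=0$, then $\eta_j=1$ is a largest entry of $\eta$. In that case $(D\eta)_j\ge0$, and $s_j\ge-\varepsilon\zeta\ge-(1-p)\zeta$. It follows that
$$(\bar M\eta)_j=s_j+\sigma(1-\chi_j)\eta_j\ge-(1-p+\sigma)\zeta\qquad\text{for all }j.$$
Lemma 4.1 yields $\zeta\le\zeta(1-p+\sigma)/(\omega+\sigma)$. Since $\omega>1-p$, we get $\zeta=0$. The same inequalities now give $s\ge0$ and $\bar M\eta\ge0$, so (4.4) holds.

(4) We may assume $u_j>0$. Then $t_j-u_j\ge u_j/w$. By (4.4) and $0\le\eta\le\mathbf 1$, we have $1+s_j\le CW$. So (4.6) gives $u_j\le Cw/W\le C_1\delta$.

(5) For large $W$ we have $\tau\le\bar u$, and part (2) gives $s_j\ge1+2\omega_0$. Hence
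$$(D\eta)_j=s_j-q_j\eta_j-\varepsilon(J\eta)_j\ge1.\qquad\square$$

### 4.3. Exclusion of zero entries

**LEMMA 4.3.** *A nonzero stationary point has no zero entry.*

*Proof.* Suppose that $x\ne0$ is stationary and has a zero entry in $S_{j_0}$. We locate a valley of $u$ around $j_0$. We then introduce a discrete analogue of a first integral and compare its values at the top and the foot of one slope. We may assume that $\tau\le C_1\delta$ and $2C_1\delta<\bar u$.

*Step 1: the valley.* By Lemma 4.2(4) and (5), $u_{j_0}\le C_1\delta$ and $\max_ju_j>\bar u$. Let $j_-<j_0<j_+$ be the nearest indices at which $u>\bar u$.

Between $j_-$ and $j_+$, the second differences of $u$ are positive where $u_j>0$ and nonnegative where $u_j=0$. So on $[j_-,j_+]$ the sequence decreases strictly to its minimum, stays there, and then increases strictly. If the minimum is positive, it is attained at most twice.

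Let $k_-\le j_-$ be the largest index with $u_{k_--1}\le u_{k_-}$. Let $k_+\ge j_+$ be the smallest index with $u_{k_++1}\le u_{k_+}$. These are the tops of the two strictly monotone slopes. No index strictly between them maximizes $u$, so periodicity gives
$$k_+-k_-\le\Lambda.$$

Let $l_-$ be the last index of the left slope, before the minimum is reached, at which $u\ge\tau$. Define $l_+$ symmetrically on the right slope. Then $u_{l_-+1}$ and $u_{l_+-1}$ are at most $C_1\delta$. Since $|d_j|\le C/W$,
$$\tau\le u_{l_\pm}\le2C_1\delta.$$
Lemma 4.2(5) gives $u_{l_--i}\ge i^2/(2W^2)$ for $0\le i\le l_--j_-$, and likewise on the right. As $u\le\mathbf 1$,

$$l_--j_-\le2W,\qquad j_+-l_+\le2W. \tag{4.7}$$

*Step 2: an almost monotone quantity.* For $t\ge0$, let
$$V(t)=\frac{t^p}p-t+\frac\omega2(t^2-2t)=V_0(t)+h-h(1-t)^2.$$
Its derivative $V'(t)=g(t)-1-\omega(1-t)$ is convex on $(0,\infty)$. Since $J\eta=\eta+u-v$, Lemma 4.2(2) can be written as

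$$G_j:=W^2(d_j-d_{j-1})+\varepsilon(u_j-v_j)-V'(u_j)\ge-\sigma\chi_j\eta_j\qquad\text{if }u_j\ge\tau. \tag{4.8}$$

Define
$$K_j=(u_j-v_j)(u_{j+1}-v_{j+1})-\frac{W^2}\beta(v_{j+1}-v_j)^2,$$
and, for $u_j>0$,
$$P_j=W^2d_j^2+\varepsilon K_j-2V(u_j)-V'(u_j)d_j.$$
From $u-v=Dv/\beta$ we obtain $K_j-K_{j-1}=(u_j-v_j)(d_j+d_{j-1})$. Therefore
$$P_j-P_{j-1}=(d_j+d_{j-1})G_j+\Big[\big(V'(u_j)+V'(u_{j-1})\big)d_{j-1}-2\int_{u_{j-1}}^{u_j}V'(t)\,dt\Big].$$

Write $k=k_-$ and $l=l_-$. For $k<j\le l$, both $d_{j-1}$ and $d_j$ are negative. The bracket is then nonpositive, because the trapezoidal rule overestimates the integral of a convex function. Using (4.8) and (4.4), we get

$$P_l\le P_k+\frac{C\sigma}W\sum_{k<j\le l}\chi_j\eta_j^2. \tag{4.9}$$

*Step 3: the top of the slope.* We have $d_{k-1}\ge0>d_k$ and $s_k\ge0$. Hence
$$W^2|d_k|\le-(D\eta)_k\le q_k\eta_k+\varepsilon(J\eta)_k\le C\eta_k.$$
By (4.4), $|u_j-v_j|\le\eta_j$ for all $j$, so $K_k\le\eta_k\eta_{k+1}\le2\eta_k^2$. Since $\bar u<u_k\le1$, we have $|V'(u_k)|\le C\eta_k$. For large $W$, (3.1) also gives $V(u_k)\ge h+c\eta_k^2$. Thus, for small $\varepsilon$ and large $W$,

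$$P_k\le-2h+\left(\frac C{W^2}+2\varepsilon-2c\right)\eta_k^2\le-2h-c\eta_k^2. \tag{4.10}$$

*Step 4: the foot of the slope.* Let $\theta=\theta_\beta$, and introduce the one-sided averages
$$v^-=(1-\theta)\sum_{i\ge0}\theta^iu_{l-i},\qquad v^+=(1-\theta)\sum_{i\ge0}\theta^iu_{l+1+i}.$$
By (4.1), $v_l-\theta v_{l+1}=(1-\theta)v^-$ and $v_{l+1}-\theta v_l=(1-\theta)v^+$. Multiplying these identities and using $W^2/\beta=\theta/(1-\theta)^2$, we find
$$v_lv_{l+1}-\frac{W^2}\beta(v_{l+1}-v_l)^2=v^-v^+.$$
Since $0\le v\le\mathbf 1$, it follows that $K_l\ge v^-v^+-u_l-u_{l+1}\ge v^-v^+-2u_l$. Moreover, $V(u_l)\le u_l^p/p$, and $V'(u_l)\ge0$ because $u_l\le\bar u$. As $d_l<0$,

$$P_l\ge W^2d_l^2+\varepsilon v^-v^+-(2+2/p)u_l^p. \tag{4.11}$$

*Step 5: a narrow valley is impossible.* Suppose that $l_+-l_-\le W$. By (4.7), both $j_-$ and $j_+$ are within $3W$ of $l$. Since $|d_j|\le C/W$, we have $u\ge\bar u/2$ on $\lfloor cW\rfloor$ consecutive indices immediately to the left of $j_-$, and on as many immediately to the right of $j_+$. Also $c/W\le1-\theta\le C/W$. Hence $v^-\geq c$ and $v^+\ge c$.

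Now (4.11) gives $P_l\ge c\varepsilon-C\delta^p$. The slope contains at most $W$ marked indices, so (4.9) and (4.10) give $P_l\le C\sigma$. These bounds are incompatible when $\sigma$ and $\delta$ are small enough in terms of $\varepsilon$.

*Step 6: a wide valley is impossible.* Suppose that $l_+-l_->W$. The minimum in the valley is then below $\tau$, since otherwise $l_+-l_-\le3$.

There cannot be marked indices both in $(k_-+W,\,l_-]$ and in $[l_+,\,k_+-W)$. Their difference would lie strictly between $W$ and $\Lambda-2W$, whereas any difference of marked indices is within $W-1$ of a multiple of $\Lambda$. The reflection $j\mapsto W+1-j$ preserves the instance, so we may assume that the first interval has no marked index.

Every marked $j$ in (4.9) then satisfies $\eta_j\le(1+C/W)^W\eta_k\le C\eta_k$. For small $\sigma$, (4.9) and (4.10) yield
$$P_l\le-2h-c\eta_k^2+C\sigma\eta_k^2\le-2h.$$
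On the other hand, $u_{l+1}<\tau\le u_l$. Write $u_l=y\tau$ with $y\ge1$. By (4.11), $W^2\tau^2=\tau^p$, and the definition of $H$,
$$P_l\ge\tau^p\big((y-1)^2-(2+2/p)y^p\big)\ge-H\tau^p=-h.$$
This is a contradiction, since $h>0$. □

*Proof of Theorem 4.1.* By (4.3), $\nabla F(\mathbf 1)=0$. By (4.2), $\nabla^2F(\mathbf 1)=Q-(1-p)I$ is positive definite. So $\mathbf 1$ is a local minimizer. Lemmas 4.2(1) and 4.3 show that every nonzero local minimizer has only positive entries, and hence equals $\mathbf 1$ by Lemma 2.1(2). Furthermore,
$$F(0)-F(\mathbf 1)=\frac w2(\Lambda\omega+\sigma W)-\frac{w\Lambda\omega_0}2=w\left(\frac{\sigma W}2-\Lambda h\right)\ge\frac{w\sigma W}4>0.$$
This proves (1).

The numbers $\varepsilon,\sigma,\delta$ are now fixed in terms of $p$. For all large $W$, the dimension $n=w\Lambda$ lies between two constant multiples of
$$W^2\tau^{-p}=\tau^{-2}=W^{4/(2-p)}.$$
We can thus choose $W$ with $\nu\le n\le C_p\nu$. Since $L=((1-p)/4)^{1/(2-p)}\tau$, statement (2) follows. By (4.2), the condition number is at most $8W^2/\omega_0\le C_pn^{1-p/2}$, which is (3). □

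## 5. Final remarks

For fixed $p$, the least possible value of $|x^*|_{(j)}/L$ among problems with $N=2^r$ local minimizers has order
$$\max\left(1,\sqrt{j/\log_2N}\right).$$
This determines how far the lower bound of [3] can be improved at a global minimizer when the number of local minimizers is known. Likewise, the least condition number compatible with $k$ nonzero entries and only two local minimizers has order $k^{1-p/2}$.

Our counts include all local minimizers. A method that can enlarge the support may escape from many of them, so the results are not lower bounds on running time. We have not optimized the dependence on $p$ of the constants in sections 3 and 4. The factor $\log\log\rho$ between (1.4) and Example 3.1 remains open.
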